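# A short proof of the dual ascent theorem for the generalized set partitioning problem with convexity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note we give a short proof of the theorem behind the dual ascent heuristic of Pan, Wolfler Calvo, Akplogan, Létocart and Touati. The theorem concerns the linear relaxation of the generalized set partitioning problem with convexity constraints. The matrix is binary, the right hand side is a non-negative integer vector, and the under and over coverage costs of each row have a non-negative sum. From arbitrary Lagrangian multipliers, the theorem builds a feasible dual solution whose value is at least the Lagrangian bound. The original proof solves each row subproblem in three cases and evaluates the dual solution in each of them. We use instead a single feasible solution and bound its cost term by term. The proof is self-contained and does not use linear programming duality.

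*Keywords:* dual ascent, Lagrangian relaxation, generalized set partitioning

## 1. Introduction

Set partitioning, covering and packing models select columns of a 0–1 matrix $A$ so that each row is covered exactly once, at least once or at most once. In applications such as personnel scheduling, a row may have to be covered several times, and deviations from this demand are accepted at a price. The columns also come in groups, one per employee for instance, and exactly one column must be taken from each group. The resulting model is

$$
\min\{c^\top x+\underline c^\top z+\overline c^\top t:\ Ax+z-t=b,\ Ex=e,\ x\in\{0,1\}^n,\ z,t\ge 0\},
$$

where $z$ and $t$ measure under and over coverage, $E$ is the incidence matrix of the groups, and $e$ is the all-one vector.

Pan et al. (2019) compute lower bounds for this model by dual ascent. Their Theorem 1 gives an explicit formula that turns any Lagrangian multipliers into a feasible solution of the linear programming dual, with no loss with respect to the Lagrangian bound. We prove the same theorem, with the same formula and the same assumptions.

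Two observations shorten the proof. First, the Lagrangian bound is a minimum, so any feasible solution bounds it from above, and no subproblem has to be solved. Second, once the columns covering a row are ranked by cost, a suitable solution is obtained by making an independent choice at each rank. The cost of each choice can be compared directly with one term of the dual objective. It never matters whether the row ends up under, exactly or over covered.

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 proves the theorem and two corollaries, and Section 5 concludes.

## 2. Literature review

*Dual ascent.* Boschetti et al. (2008) combine parametric and Lagrangian relaxations to obtain feasible dual solutions of the set partitioning problem. Baldacci et al. (2008) use a procedure of the same kind for vehicle routing. When the right hand side is one and there are no coverage variables, a row subproblem just selects a cheapest column. Pan et al. (2019) extend these results to general demands with under and over coverage.

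*The original proof.* The proof of Pan et al. is the only one we know for the general statement. They first describe an optimal solution of the row subproblem in three cases, called C1, C2 and C3. They then check dual feasibility and bound the dual objective from below by a sum of row terms. Finally, three separate computations match the row terms with the three optimal values. Our feasibility check and our final summation are their estimates in condensed form. Our contribution is the proof of inequality (8) below, which replaces the three solutions, their optimality and the three computations.

*Related tools.* Giving each constraint its own copy of the variables is the idea of Lagrangian decomposition (Guignard & Kim (1987)). Lange & Swoboda (2021) apply it row by row to general 0–1 programs. The right hand side of (8) is familiar from the formula $\max_\theta\{b\theta-\sum_j(\theta-d_j)^+\}$ for the sum of the $b$ smallest numbers $d_j$, where $a^+=\max\{a,0\}$. See Ogryczak & Tamir (2003) for the version with the largest numbers. None of these results is used in our proofs.

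## 3. Problem description

Let $M$ be the finite set of coverage rows and $K$ the finite set of convexity rows. The finite set of columns $N$ is partitioned into non-empty groups $N_k$, $k\in K$. Column $j$ has cost $c_j$ and covers the rows $R_j\subseteq M$. We write $N^i=\{j\in N: i\in R_j\}$ for the set of columns covering row $i$. The linear relaxation of the model, which is the restricted master problem in column generation, is

$$
\begin{aligned}
(RMP)\qquad \min\ & \sum_{j\in N}c_jx_j+\sum_{i\in M}(\underline c_iz_i+\overline c_it_i)\\
\text{s.t. }& \sum_{j\in N^i}x_j+z_i-t_i=b_i && \forall i\in M\\
& \sum_{j\in N_k}x_j=1 && \forall k\in K\\
& x,z,t\ge 0.
\end{aligned}
$$

Throughout the paper, each $b_i$ is a non-negative integer and $-\overline c_i\le\underline c_i$. The costs are otherwise arbitrary real numbers, and $b_i$ may exceed $|N^i|$.

## 4. The dual ascent theorem

The theorem provides feasible solutions of the dual of $(RMP)$:

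$$
\begin{aligned}
(D)\qquad \max\ & z_D(u,v)=\sum_{i\in M}b_iu_i+\sum_{k\in K}v_k\\
\text{s.t. }& \sum_{i\in R_j}u_i+v_k\le c_j && \forall k\in K,\ j\in N_k && (1)\\
& -\overline c_i\le u_i\le \underline c_i && \forall i\in M. && (2)
\end{aligned}
$$

Sections 4.1 and 4.2 recall the definition of the Lagrangian bound of Pan et al. (2019).

### 4.1. Reformulation

Variable $x_j$ receives a binary copy $y^i_j$ for each row $i\in R_j$, and a binary copy $\hat y_j$ for its convexity row. It is then replaced by the average of its copies:

$$
x_j=\frac{1}{|R_j|+1}\Big(\sum_{i\in R_j}y^i_j+\hat y_j\Big).
$$

### 4.2. Lagrangian relaxation

The coverage and convexity constraints are dualized with multipliers $\lambda\in\mathbb R^M$ and $\mu\in\mathbb R^K$. In addition, each constraint is imposed on its own copies. For $j\in N_k$ and $i\in M$, let

$$
d_j=\frac{c_j-\sum_{h\in R_j}\lambda_h-\mu_k}{|R_j|+1},\qquad
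\alpha_i=-\overline c_i-\lambda_i,\qquad
\beta_i=\underline c_i-\lambda_i. \tag{3}
$$

In the notation of Pan et al., these are $c^k_j(\lambda,\mu)$, $-\overline c_i(\lambda)$ and $\underline c_i(\lambda)$. Note that $\alpha_i\le\beta_i$.

Every copy of $x_j$ now costs $d_j$, and different rows share no variables. Convexity row $k$ selects one column of $N_k$. Coverage row $i$ has the subproblem

$$
\phi_i=\min\Big\{\sum_{j\in N^i}d_jy^i_j+\beta_iz_i-\alpha_it_i:\ \sum_{j\in N^i}y^i_j+z_i-t_i=b_i,\ \ y^i_j\in\{0,1\},\ \ z_i,t_i\ge0\Big\}. \tag{4}
$$

The minimum exists because lowering $z_i$ and $t_i$ by the same amount never increases the cost. The Lagrangian bound is therefore

$$
z_{LRP}(\lambda,\mu)=\sum_{i\in M}(\phi_i+b_i\lambda_i)+\sum_{k\in K}\Big(\min_{j\in N_k}d_j+\mu_k\Big). \tag{5}
$$

### 4.3. A feasible dual solution

For each row $i$, rank the columns of $N^i$ by non-decreasing $d_j$, breaking ties arbitrarily. Let $d^i_{(r)}$ be the cost $d_j$ of the column of rank $r$. We set $d^i_{(0)}=-\infty$, and $d^i_{(r)}=+\infty$ for $r>|N^i|$.

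**Theorem 1** (Pan et al. (2019), Theorem 1). *Under the assumptions of Section 3, let $\lambda\in\mathbb R^M$ and $\mu\in\mathbb R^K$ be arbitrary, and define*

$$
\tilde u_i=\max\big\{\alpha_i,\min\{d^i_{(b_i)},\beta_i\}\big\},\qquad
w_j=\sum_{i\in R_j}(\tilde u_i-d_j)^+,\qquad
\tilde v_k=\min_{j\in N_k}d_j-\max_{j\in N_k}w_j. \tag{6}
$$

*Then $(u,v)=(\tilde u+\lambda,\ \tilde v+\mu)$ is feasible for $(D)$, and $z_D(u,v)\ge z_{LRP}(\lambda,\mu)$.*

*Proof.* Constraints (2) hold because $\alpha_i\le\tilde u_i\le\beta_i$. For $j\in N_k$, definition (6) gives

$$
\sum_{i\in R_j}\tilde u_i+\tilde v_k\le\big(|R_j|\,d_j+w_j\big)+(d_j-w_j)=(|R_j|+1)\,d_j,
$$

which by (3) is constraint (1).

To prove the bound, fix a row $i$ and omit its index from $b,\alpha,\beta,\tilde u$ and $d_{(r)}$. By (6),

$$
\min\{d_{(b)},\beta\}\le\tilde u\le\max\{d_{(b)},\alpha\}. \tag{7}
$$

We build a solution of (4) rank by rank.

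- At each rank $1\le r\le b$, take the cheaper of the column of rank $r$ and one unit of $z_i$ (the latter if there is no such column). The cost $\min\{d_{(r)},\beta\}$ is at most $d_{(r)}$. It is also at most $\tilde u$, by (7) and $d_{(r)}\le d_{(b)}$. Hence it is at most $\min\{d_{(r)},\tilde u\}=\tilde u-(\tilde u-d_{(r)})^+$.
- At each rank $b<r\le|N^i|$, take the column of rank $r$ together with one unit of $t_i$, or take nothing, whichever is cheaper. The cost $\min\{d_{(r)}-\alpha,0\}=d_{(r)}-\max\{d_{(r)},\alpha\}$ is at most $0$. It is also at most $d_{(r)}-\tilde u$, by (7) and $d_{(r)}\ge d_{(b)}$. Hence it is at most $-(\tilde u-d_{(r)})^+$.

Each of the first $b$ ranks adds $1$ to the left hand side of the equation in (4), and each later rank adds $0$. The solution is therefore feasible, and adding up its costs gives

$$
\phi_i\le b_i\tilde u_i-\sum_{j\in N^i}(\tilde u_i-d_j)^+. \tag{8}
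$$

Summing over the rows and using $w_j\ge0$, we obtain

$$
\sum_{i\in M}\phi_i\ \le\ \sum_{i\in M}b_i\tilde u_i-\sum_{j\in N}w_j\ \le\ \sum_{i\in M}b_i\tilde u_i-\sum_{k\in K}\max_{j\in N_k}w_j. \tag{9}
$$

Substituting (9) in (5) yields $z_{LRP}(\lambda,\mu)\le\sum_{i\in M}b_i(\tilde u_i+\lambda_i)+\sum_{k\in K}(\tilde v_k+\mu_k)=z_D(u,v)$. □

Pan et al. deduce that the best Lagrangian bound equals the optimal value $z_D^*$ of $(D)$. They do so by comparing it with the classical Lagrangian relaxation and invoking the integrality property. It is enough to use an optimal dual solution as multipliers.

**Corollary 1** (Pan et al. (2019), Corollary 1). *Under the assumptions of Section 3, $\max_{\lambda,\mu}z_{LRP}(\lambda,\mu)=z_D^*$.*

*Proof.* Problem $(D)$ has an optimal solution. Indeed, $u$ ranges over a non-empty compact box, and the best choice $v_k=\min_{j\in N_k}(c_j-\sum_{i\in R_j}u_i)$ is continuous in $u$. Take $(\lambda,\mu)$ to be an optimal solution. By (1) and (2), the costs $d_j$, $\beta_i$ and $-\alpha_i$ are all non-negative. Hence $\phi_i\ge0$, and (5) gives $z_{LRP}(\lambda,\mu)\ge z_D(\lambda,\mu)=z_D^*$. By Theorem 1, no multipliers give a bound greater than $z_D^*$. □

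The proofs above do not require an optimal solution of (4), but the subgradient step of the heuristic does. The solution already constructed serves this purpose, and it also gives the exact gain over the Lagrangian bound.

**Corollary 2.** *In the setting of Theorem 1, the solution built rank by rank is optimal for (4), and*

$$
z_D(u,v)-z_{LRP}(\lambda,\mu)=\sum_{k\in K}\Big(\sum_{j\in N_k}w_j-\max_{j\in N_k}w_j\Big).
$$

*Proof.* By the equation in (4), the cost of any feasible solution equals

$$
b_i\tilde u_i+\sum_{j\in N^i}(d_j-\tilde u_i)y^i_j+(\beta_i-\tilde u_i)z_i+(\tilde u_i-\alpha_i)t_i.
$$

The last two terms are non-negative, and $(d_j-\tilde u_i)y^i_j\ge-(\tilde u_i-d_j)^+$. Every feasible solution thus costs at least the right hand side of (8), while the constructed one costs at most this amount. It is therefore optimal, and the first inequality in (9) is an equality. The gain is the slack in the second inequality of (9). □

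## 5. Conclusions

We have proved the theorem of Pan et al. (2019) and its corollary under their original assumptions. The comparison between the dual value and the Lagrangian bound needs only one feasible solution per row and the two inequalities (7). Ties, zero demands and rows with fewer than $b_i$ columns are covered by the same argument. The construction also gives a single rule for solving the row subproblems of the heuristic.
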